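\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Too Many Clients: A Sharp Threshold for the Failure of FedRep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedRep learns a representation shared by many clients by alternating an exact fit of each client's head with a gradient step on the representation. Its guarantee in the linear setting requires a batch size that grows logarithmically with the number of clients. This term comes from a union bound and looks like an artifact. We prove that it is necessary and find its exact constant. Under the original assumptions, FedRep with $N$ clients per round is reliable for $T$ rounds precisely when the batch size exceeds $\log_{3/2}(NT)$, up to an additive $O(\log\log NT)$. Two examples give the lower bound. On one fixed four-dimensional instance, from almost every start and for every admissible step size, FedRep first becomes exponentially accurate. A single honest client with noiseless data then sends it to nearly maximal error, after a time inversely proportional to $N$. In the second example all clients are identical. Once $N\gg(3/2)^m$, where $m$ is the batch size, FedRep leaves an almost perfect start in one round and remains almost orthogonal to the truth for exponentially long. A one-line check on the norm of the fitted head removes the logarithmic term.
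\end{abstract}

\section{Introduction}

Personalized federated learning rests on the idea that a client with little data gains from company. Collins, Hassani, Mokhtari and Shakkottai \cite{CHMS} made this precise for regression problems in $\R^d$ whose solutions share a $k$-dimensional subspace. Their algorithm, FedRep, converges linearly to that subspace if each of the $N$ clients taking part in a round draws
\begin{equation}\label{eq:source}
m\ \gtrsim\ \frac{\kappa^4}{E_0^2}\Big(\frac{k^2d}{N}+k^3\log N\Big)
\end{equation}
samples. Here $\kappa$ measures the diversity of the clients and $E_0$ the quality of the start.

The first term in \eqref{eq:source} is the gain from cooperation. The second term grows with $N$, and it is the reason why \cite{CHMS} promises a gain only when there are fewer than $e^{\Theta(d)}$ clients. It enters because the proof needs \emph{every} client to have a well-conditioned batch. One would expect a better proof to remove it, since the server averages the updates and an unlucky client has weight only $1/N$. We therefore ask:
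\begin{quote}
``\textit{Can adding clients make FedRep fail, and if so, how many does it take?}''
\end{quote}
It can. In the worst case FedRep tolerates about $(3/2)^m$ batches in total, however they are divided between clients and rounds.

\medskip\noindent\textbf{Main Contributions.} All results use the assumptions of \cite{CHMS}.
\begin{itemize}
\item[(i)] \textbf{A sharp guarantee.} FedRep converges linearly for $T$ rounds except with probability $NT\,m^{O(k)}(2/3)^m$ (Theorem~\ref{thm:upper}). The coefficient $\kappa^4k^3/E_0^2$ of the logarithm in \eqref{eq:source} thus becomes the universal constant $1/\log(3/2)\approx2.47$.
\item[(ii)] \textbf{Collapse from almost every start.} On one fixed instance, with no small parameters, FedRep converges for $\Theta((3/2)^m/N)$ rounds and then loses an entire direction of the representation in one step (Theorem~\ref{thm:crash}).
\item[(iii)] \textbf{Lasting failure with identical clients.} For $N\gg(3/2)^m$, FedRep can be thrown from a nearly exact start into a spurious stable point (Theorem~\ref{thm:trap}). With more clients this happens in every dimension, from FedRep's own initialization.
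\end{itemize}

\noindent\textbf{Consequences for FedRep.}

\emph{(I) The logarithm cannot be removed or reduced.} By (ii) and (iii), the constant in (i) is optimal.

\emph{(II) The exponential limit on cooperation is real.} With $e^{Cd}$ clients, FedRep can fail at batch sizes at which a client would succeed alone with high probability.

\emph{(III) Large heads are to blame.} If a client stays silent whenever its fitted head is twice too long, then the failure probability decreases exponentially in $N$ at a fixed batch size.

\subsection{Related Work.}

\textbf{Linear representation learning.} Thekumparampil et al.\ \cite{TJNO} noted that their guarantee for alternating minimization needs more samples per task as the number of tasks grows. They countered this by discarding ill-conditioned tasks, and our safeguard is a variant of their idea. For Gaussian data and separate batches for the two steps, Vaswani \cite{Vas} analyzes alternating minimization-descent with $m\gtrsim\max\{k,\log N,\log d\}$ per iteration. Zhang et al.\ \cite{ZTAM} extend the scheme to non-isotropic data. Ding et al.\ \cite{DDF} study gradient descent when every client's design is a near-isometry.

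Moment and spectral estimators \cite{TJJ,NSXY} work with very few samples per client, but their error decays only polynomially. The lower bounds in those two papers concern noisy labels. We know of no earlier proof that an algorithm in this family needs larger batches when there are more clients.

\textbf{Singular least-squares problems.} Minimizing out the heads is the variable projection method \cite{GP}. In matrix completion, Dai, Milenkovic and Kerman \cite{DMK} observed that the projected objective has singularities and barriers that can block descent. Mourtada \cite{Mou} shows how rare ill-conditioned samples govern the expected risk of least squares. Our examples use singularities of this kind. They show that the singularities survive averaging over arbitrarily many isotropic clients, and that convergence itself can drive the iterates into one. The extremal distribution behind the constant $3/2$ is the sparse three-point law of Achlioptas \cite{Ach}.

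\section{Problem Formulation}

There are $n$ clients, and $N=rn$ of them take part in each round. Client $i$ observes pairs $(x,y)$ with $y=\theta_i^\top x$ and $\theta_i=B^*w_i^*$. The representation $B^*\in\R^{d\times k}$ is shared and the head $w_i^*\in\R^k$ is personal. Let $W^*$ have rows $w_i^*$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The assumptions of \cite{CHMS} are as follows.

\begin{assumption}[Sub-gaussian design]\label{a1}
The features are i.i.d., with $\E x=0$, $\E xx^\top=I_d$ and $\E e^{v^\top x}\le e^{|v|^2/2}$ for all $v$.
\end{assumption}

\begin{assumption}[Client diversity]\label{a2}
Let $\bar\sigma_{\min}$ and $\bar\sigma_{\max}$ be the extreme singular values of $W^*_{\mathcal I}/\sqrt N$ over all sets $\mathcal I$ of $N$ clients. Then $\bar\sigma_{\min}>0$.
\end{assumption}

\begin{assumption}[Client normalization]\label{a3}
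$B^{*\top}B^*=I_k$, and $|w_i^*|=\sqrt k$ for every $i$.
\end{assumption}

Put $\kappa=\bar\sigma_{\max}/\bar\sigma_{\min}$. For orthonormal $B$, the error is the principal angle distance $\dist(B,B^*)=\|B_\perp^{*\top}B\|\in[0,1]$, where $B^*_\perp$ is an orthonormal basis of $\spn(B^*)^\perp$. For a start $B^0$, put $E_0=1-\dist^2(B^0,B^*)$. Throughout,
\[
p=(2/3)^m .
\]

\section{FedRep Algorithm}

We study Algorithm 2 of \cite{CHMS}. Round $t$ maps $B^t$ to $B^{t+1}$. Its participants are chosen before its data are drawn.

\textbf{Client Update.} Each participant draws a fresh batch $X_i\in\R^{m\times d}$ with labels $y_i$. It computes its least-squares head and its negative gradient,
\begin{equation}\label{eq:client}
\hat w_i=(X_iB^t)^\dagger y_i,\qquad G_i=\tfrac1mX_i^\top(y_i-X_iB^t\hat w_i)\,\hat w_i^\top .
\end{equation}

\textbf{Server Update.} The server forms the average $\bar G$ of the $G_i$ and orthonormalizes $B^t+\eta\bar G$ to obtain $B^{t+1}$.

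\textbf{Initialization.} The Method of Moments takes for $B^0$ the top $k$ eigenvectors of the average $Z$ of $y^2xx^\top$ over one batch from every client. The convergence proof in \cite{CHMS} applies to any start with $E_0>0$.

\textbf{A safeguard.} In \emph{guarded FedRep}, a client with $|\hat w_i|>2\sqrt k$ reports $G_i=0$. Nothing else changes.

\section{The Threshold}

Below, $c$ and $C$ denote positive absolute constants.

\subsection{Convergence}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\eta\le1/(4\bar\sigma_{\max}^2)$ and $N\ge m^3$, and suppose that
\[
m\ge C\kappa^4k^2E_0^{-2}\,(k+\log m+d/N).
\]
Then FedRep satisfies
\begin{equation}\label{eq:linear}
\dist(B^t,B^*)\le(1-\eta E_0\bar\sigma_{\min}^2/2)^t\,\dist(B^0,B^*)\qquad\text{for all }t\le T
\end{equation}
with probability at least $1-NT(Cm)^{k/2+1}(2/3)^m$. Guarded FedRep satisfies \eqref{eq:linear} with probability at least $1-4Te^{-N/m^2}$.
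\end{theorem}

\subsection{Failure}

The first example has $d=4$, $k=2$ and $r=1$. With probability $1/3$ the feature vector is $\pm\sqrt3e_4$, with a random sign. Otherwise it is uniform on the sphere of radius $3/\sqrt2$ in $\spn(e_1,e_2,e_3)$. The representation is $B^*=[e_1,e_4]$. One tenth of the clients, the \emph{minority}, have $\theta_i=\sqrt2e_1$, and the \emph{majority} have $\theta_i=\sqrt2e_4$. Call a batch \emph{blind} if its fourth column vanishes. This has probability $p$.

\begin{theorem}\label{thm:crash}
This instance satisfies Assumptions \ref{a1}--\ref{a3} with $\kappa=3$. Fix any $\eta\in(0,1/(4\bar\sigma_{\max}^2)]$ and any $B^0$ whose principal angles to $B^*$ lie strictly between $0$ and $\pi/2$. Let $m\to\infty$ with $m^3\le N\le(3/2)^m/m^3$, and let $\tau$ be the first round in which a minority client draws a blind batch. Then $Np\tau/10$ converges in law to a standard exponential variable, and with probability tending to one,
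\[
\dist(B^\tau,B^*)\le e^{-\eta\tau/10},\qquad\dist(B^{\tau+1},B^*)\ge1-e^{-\eta\tau/10}.
\]
\end{theorem}

The second example covers larger $N$.

\begin{theorem}\label{thm:trap}
For all $m\ge C$ and $d\ge2$ there is an instance satisfying Assumptions \ref{a1}--\ref{a3}, with $k=1$ and identical clients, that has the following property. For every $\eta\in[\sqrt p,1/4]$, the event
\begin{equation}\label{eq:trap}
\dist(B^0,B^*)\le\sqrt p,\qquad\dist(B^t,B^*)\ge1-p\quad\text{for all }1\le t\le T
\end{equation}
has probability at least
\begin{itemize}
\item[(a)] $1-CTe^{-cNp}$, if $d=2$ and $B^0$ is the top eigenvector of $\E Z$;
\item[(b)] $1-2Te^{-\sqrt N}$, if $N\ge(2^md)^C$ and $B^0$ is the Method of Moments estimate.
\end{itemize}
\end{theorem}

A few remarks follow.

\textbf{Where is the threshold?} Treat $k$, $\kappa$, $1/E_0$ and $d/N$ as bounded, and let $N\to\infty$ with $N\ge m^3$. By Theorem~\ref{thm:upper}, \eqref{eq:linear} holds with probability $1-o(1)$ once
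\[
m\ge\log_{3/2}(NT)+O(\log\log NT).
\]
It can fail with probability $1-o(1)$ at $m=\log_{3/2}(NT)-O(\log\log NT)$. Indeed, if $T\ge\log^5(NT)$, apply Theorem~\ref{thm:crash} with $m=\lfloor\log_{3/2}(NT/\log NT)\rfloor$. Otherwise apply Theorem~\ref{thm:trap}(a) to the first round, with $m=\lfloor\log_{3/2}(N/\log N)\rfloor$.

\textbf{Why $3/2$?} Assumption~\ref{a1} bounds the fourth moment of every unit marginal by $3$. Such a marginal vanishes with probability at most $2/3$, so a batch misses a given direction with probability at most $p$. Both examples attain this bound asymptotically.

\textbf{Why does convergence cause the collapse?} Write the two learned features as $e_1+\psi$ and $e_4+\phi$. A blind client sees only the error $\phi$ in the second feature. Least squares uses it anyway, to explain a residual of size $|\psi|$, and gives it a coefficient of order $|\psi|/|\phi|$. The gradient then has order $|\psi|^2/|\phi|$. The majority's feature is learned more than twice as fast as the minority's, so this ratio grows exponentially and soon outweighs the factor $1/N$.

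\textbf{When does federation stop helping?} By Theorem~\ref{thm:trap}(b), FedRep can fail in every dimension for all $C\le m\le c\log N-\log_2d$. For $N\ge e^{C'd}$ with $C'$ large, this range includes batch sizes at which local least squares is exact with high probability. The upper end of the window $1\ll n\ll e^{\Theta(d)}$ in \cite{CHMS} is therefore correct for FedRep. It disappears for guarded FedRep.

\textbf{Remark on initialization.} The two examples have complementary strengths. Theorem~\ref{thm:crash} uses one distribution and covers almost every start, including a random one. It does not cover the Method of Moments, which on that instance finds $e_4$ exactly, and it does not exclude a later recovery. Theorem~\ref{thm:trap} gives lasting failure from the Method of Moments, but its distribution is tuned to $m$.

\section{Discussion}

We have determined the logarithmic term in the sample complexity of FedRep, including its constant. Our lower bounds concern FedRep with exactly fitted heads, which is the algorithm analyzed in \cite{CHMS}. The guarded variant shows that they cannot extend to all algorithms. They hold in the worst case over Assumption~\ref{a1} and say nothing about Gaussian features. We have not optimized the polynomial factors in Theorem~\ref{thm:upper} or the exponent in Theorem~\ref{thm:trap}(b). It remains open how the threshold depends on the number of local steps when the heads are fitted only approximately.

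\appendix
\section{Proof of Main Results}

\subsection{Preliminaries.}

We use the inequalities of Chernoff, Hoeffding and Bernstein, standard net arguments, and the following form of \cite[Theorem 4.6.1]{Ver}. If $A\in\R^{M\times j}$ has independent rows satisfying Assumption~\ref{a1}, then with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:cov}
\|A^\top A/M-I\|\le\max(\gamma,\gamma^2),\qquad\gamma=C(\sqrt j+u)/\sqrt M .
\end{equation}
We also use the following \emph{counting bound}, a case of Chernoff's inequality. Among $N$ independent events of probability at most $m^{-5}$, at most $N/m^2$ occur, except with probability $e^{-N/m^2}$.

For a batch $X$ write $H=X^\top X/m$. For an orthonormal $B$ write
\[
a_i=B^\top\theta_i,\qquad q_i=\theta_i-Ba_i,\qquad G_\infty=\frac1N\sum_iq_ia_i^\top ,
\]
where the sum is over the participants. Thus $G_\infty$ is the value of $\bar G$ when every $H$ equals $I$. Since $B_\perp^{*\top}\theta_i=0$,
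\begin{equation}\label{eq:pop}
B_\perp^{*\top}(B+\eta G_\infty)=B_\perp^{*\top}B\Big(I-\frac\eta N\sum_ia_ia_i^\top\Big).
\end{equation}
The normal equations give $B^\top G_i=0$ for every batch.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:laws}
Every symmetric law with $\E xx^\top=I$ and $|x|^2\le3$ satisfies Assumption~\ref{a1}. So does the law in Theorem~\ref{thm:crash}.
\end{lemma}

\begin{proof}
For a symmetric isotropic law it suffices that $\E(v^\top x)^{2j}\le(2j-1)!!$ for all unit $v$ and $j\ge1$. In the first case this moment is at most $3^{j-1}\le(2j-1)!!$.

In the second case write $v=(v',v_4)$. The moment equals $c_j|v'|^{2j}+3^{j-1}v_4^{2j}$, where $c_j=\frac23(9/2)^j/(2j+1)$. Now $c_1=1$, which gives isotropy, and $c_{j+1}/c_j\le2j+1$, which gives $c_j\le(2j-1)!!$.
\end{proof}

The next lemma is the source of the constant. Its proof uses the quadratic majorant argument of Bennett \cite{Ben}.

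\begin{lemma}\label{lem:small}
Under Assumption~\ref{a1}, for every orthonormal $B\in\R^{d\times k}$ and $m>k$,
\[
\Prob\big(\sigma_{\min}(XB)<1\big)\le(Cm)^{k/2+1}p .
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit vector and $Y=(v^\top x)^2$, so that $\E Y=1$. Expanding $\E\cosh(s\,v^\top x)\le e^{s^2/2}$ at $s=0$ gives $\E Y^2\le3$.

For $\lambda>0$, let $Q$ be the quadratic that agrees with $e^{-\lambda y}$ at $0$ and is tangent to it at $3$. The Hermite remainder $e^{-\lambda y}-Q(y)$ has the sign of $-y(y-3)^2$, and $Q$ has positive leading coefficient. The law with masses $2/3$ at $0$ and $1/3$ at $3$ has moments $1$ and $3$. Hence
\[
\E e^{-\lambda Y}\le\E Q(Y)\le\tfrac23+\tfrac13e^{-3\lambda}.
\]
Taking $e^{3\lambda}=m$ gives $\Prob(|Xv|^2\le3)\le m\,p\,(1+\frac1{2m})^m\le2mp$.

By \eqref{eq:cov}, $\|XB\|\le C_1\sqrt m$ except with probability $e^{-m}\le p$. Take a $1/(2C_1\sqrt m)$-net of the unit sphere of $\spn(B)$, of size at most $(Cm)^{k/2}$. If $|Xv|>\sqrt3$ on the net, then $\sigma_{\min}(XB)\ge\sqrt3-\frac12>1$.
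\end{proof}

\begin{lemma}\label{lem:round}
Fix an orthonormal $B$ and put $\delta=\dist(B,B^*)$. Let $0<\xi\le1/2$, $\xi^2m\ge C(k+\log m+d/N)$ and $N\ge m^3$. Then $\|\bar G-G_\infty\|\le C\xi k\delta$, except with probability $N(Cm)^{k/2+1}p$ for FedRep and $4e^{-N/m^2}$ for guarded FedRep.
\end{lemma}

\begin{proof}
We have $|a_i|\le\sqrt k$ and $|q_i|\le\sqrt k\delta$. Put $U_i=X_iB$ and $z_i=X_iq_i$, and let $\Pi_i$ project onto the range of $U_i$. The residual in \eqref{eq:client} is $(I-\Pi_i)z_i$. Therefore
\[
G_i-q_ia_i^\top=(H_i-I)q_ia_i^\top+\tfrac1mX_i^\top R_i,\qquad R_i=(I-\Pi_i)z_i\hat w_i^\top-z_ia_i^\top,
\]
where $\hat w_i$ is replaced by $0$ for a silent client. Clients with $q_i=0$ contribute nothing, and we ignore them.

Tested against two unit vectors, the average of the first terms is an average of $Nm$ independent centered variables with sub-exponential norm at most $Ck\delta$. By Bernstein's inequality and a net of size $9^{d+k}$, its operator norm is at most $2\xi k\delta$, except with probability $e^{-N}$.

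By \eqref{eq:cov}, the stack of all $X_i$ has norm at most $C\sqrt{Nm}$, except with probability $e^{-N}$. So it remains to show that
\begin{equation}\label{eq:R}
\frac1{Nm}\sum_i\|R_i\|_F^2\le C\xi^2k^2\delta^2 .
\end{equation}

If $U_i$ has full rank, then $\hat w_i=a_i+f_i$ with $f_i=U_i^\dagger z_i$, and
\begin{equation}\label{eq:Ri}
\|R_i\|_F\le|z_i||f_i|+|\Pi_iz_i||a_i| .
\end{equation}
Call client $i$ \emph{typical} if the Gram matrix of $[U_i,z_i/|q_i|]/\sqrt m$ is within $\xi$ of $I$. Since $q_i\perp\spn(B)$, \eqref{eq:cov} shows that this fails with probability at most $m^{-5}$. By the counting bound, at most $N/m^2$ clients are atypical.

A typical client has $|z_i|\le\sqrt{2m}|q_i|$, $|f_i|\le2\xi|q_i|$ and $|\Pi_iz_i|\le\xi\sqrt{2m}|q_i|$. It is therefore not silent, and $\|R_i\|_F\le5\xi k\delta\sqrt m$. So the typical clients satisfy \eqref{eq:R}.

\emph{Atypical clients in FedRep.} By Lemma~\ref{lem:small} and \eqref{eq:cov}, all clients have $\sigma_{\min}(U_i)\ge1$ and $|z_i|\le C\sqrt m|q_i|$, except with probability $N(Cm)^{k/2+1}p$. Then \eqref{eq:Ri} gives $\|R_i\|_F\le Cmk\delta$. The atypical clients contribute at most $Ck^2\delta^2/m\le C\xi^2k^2\delta^2$ to \eqref{eq:R}. The other three exceptional events have total probability at most $3e^{-m}\le3p$.

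\emph{Atypical clients in guarded FedRep.} Here $\|R_i\|_F\le3\sqrt k|z_i|$ always. Put $j=\lceil N/m^2\rceil$. For a fixed set of $j$ clients, Bernstein's inequality gives $\sum|z_i|^2/|q_i|^2\le Cjm$, except with probability $e^{-2jm}$. There are at most $(em^2)^j\le e^{jm}$ such sets. So, except with probability $e^{-jm}$, the atypical clients contribute at most $Ck^2\delta^2/m^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The contraction step follows \cite{CHMS}. Suppose that $\delta=\dist(B^t,B^*)\le\dist(B^0,B^*)$. The eigenvalues of $\frac1N\sum a_ia_i^\top$ then lie in $[E_0\bar\sigma_{\min}^2,\bar\sigma_{\max}^2]$. Since $B^{t\top}\bar G=0$, all singular values of $B^t+\eta\bar G$ are at least $1$. By \eqref{eq:pop},
\begin{equation}\label{eq:contract}
\dist(B^{t+1},B^*)\le(1-\eta E_0\bar\sigma_{\min}^2)\,\delta+\eta\|\bar G-G_\infty\| .
\end{equation}
Assumption~\ref{a3} gives $\bar\sigma_{\max}\ge1$, so $\bar\sigma_{\min}\ge1/\kappa$. Lemma~\ref{lem:round} with $\xi=cE_0/(k\kappa^2)$ bounds the last term by $\eta E_0\bar\sigma_{\min}^2\delta/2$. Induction and a union bound over the rounds finish the proof. \qed

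\subsection{Proof of Theorem~\ref{thm:crash}}

Assumption~\ref{a1} holds by Lemma~\ref{lem:laws}. Also $W^{*\top}W^*/N=\operatorname{diag}(0.2,1.8)$, so $\kappa=3$.

Let $V=\spn(e_2,e_3)$. Any plane at distance less than $1$ from $B^*$ has a unique basis
\[
b_1=e_1+\psi,\qquad b_2=e_4+\phi,\qquad\psi,\phi\in V .
\]
In this proof put $\delta=|\psi|+|\phi|$, which bounds the distance to $B^*$. One round maps the plane to its image under $I+\eta\bar K$, where $\bar K$ is the average of $K_i=G_iB^\top$.

We will use the following fact, obtained by inverting a $2\times2$ matrix close to $I$. Let $\psi',\phi'\in V$ be bounded and let $\epsilon_1,\epsilon_2$ be small. Then the plane spanned by $e_1+\psi'+O(\epsilon_1)$ and $e_4+\phi'+O(\epsilon_2)$ has coordinates $\psi'+O(\epsilon_1)$ and $\phi'+O(\epsilon_2)$.

\medskip\noindent\emph{Step 1: likely events.}
We have $\Prob(\tau\ge t)=(1-p)^{Nt/10}$ and $Np\le m^{-3}$. This gives the limit law. It also shows that, with probability $1-o(1)$,
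\[
m^2\le\tau\le m/(Np)
\]
and exactly one minority batch in round $\tau$ is blind.

Every $H$ is block diagonal, with a $3\times3$ block $H'$ and the entry $H_{44}$. Moreover $\|H\|\le9/2$, and $H_{44}\ge3/m$ unless the batch is blind. Since $\Prob(x_1=0)=1/3$, we can choose $\lambda$ with $\E e^{-\lambda x_1^2}\le0.4$, and then $c_0>0$ with $e^{2c_0\lambda}\le1.25$. By rotation invariance, $\Prob(v^\top H'v\le2c_0)\le2^{-m}$ for every unit $v\in\R^3$. A net of constant size gives $H'\succeq c_0I$, except with probability $C2^{-m}$. Also $\Prob(\|H-I\|>m^{-1/3})\le m^{-5}$.

A union bound and the counting bound now show that, with probability $1-o(1)$, in every round up to $m/(Np)$,
\begin{equation}\label{eq:good}
\text{all batches have }H'\succeq c_0I,\quad\text{and all but }N/m^2\text{ have }\|H-I\|\le m^{-1/3}.
\end{equation}
We work on these events.

\medskip\noindent\emph{Step 2: one client.}
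Let $\delta\le1$. For a minority client put $(e,\chi)=(e_1,\psi)$, and for a majority client put $(e,\chi)=(e_4,\phi)$. Write its fitted model as $\sqrt2u$, with
\[
u=e+\chi+\alpha b_1+\beta b_2,\qquad z=e-u,\qquad g=Hz .
\]
Then $K_i=2gu^\top$. Optimality of $u$ gives $z^\top Hz\le\chi^\top H\chi$. Hence $g=O(|\chi|)$ and, by \eqref{eq:good}, $\alpha=-z_1=O(|\chi|)$. The normal equations $g\perp b_1,b_2$ read
\begin{equation}\label{eq:normal}
g_1=-\psi^\top g,\qquad -H_{44}\beta=g_4=-\phi^\top g .
\end{equation}
Let $S=H_{VV}-H_{V1}H_{1V}/H_{11}$. Then $g_V=Sz_V+H_{V1}g_1/H_{11}$, so
\begin{equation}\label{eq:g}
g=-S(\chi+\beta\phi)+O(\delta|\chi|).
\end{equation}

If the batch is not blind, \eqref{eq:normal} gives $\beta=O(|\phi||\chi|/H_{44})$. Consequently
\[
\begin{array}{lll}
\text{minority:}&K_ib_1=-2S\psi+O(\delta^2/H_{44}),&K_ib_2=O(\delta|\phi|/H_{44}),\\[2pt]
\text{majority:}&K_ib_1=O(\delta^2/H_{44}),&K_ib_2=-2S\phi+O(\delta|\phi|/H_{44}).
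\end{array}
\]
A blind majority client has $y_i=0$ and hence $K_i=0$. For such a client we redefine $S=0$.

By \eqref{eq:good}, the sum of $1/H_{44}$ over the batches that are not blind is $O(N)$. So in each round before $\tau$, if $\delta$ is small,
\begin{equation}\label{eq:rec}
\psi^+=(I-\eta A_1)\psi+O(\eta\delta^2),\qquad\phi^+=(I-\eta A_2)\phi+O(\eta\delta|\phi|).
\end{equation}
Here $A_1=0.2I+o(1)$ and $A_2=1.8I+o(1)$ are the sums of $2S/N$ over the minority and the majority, respectively.

It follows that for a small absolute constant $\delta_0$, the open set $\mathcal O=\{0<|\phi|<|\psi|<\delta_0\}$ is invariant before round $\tau$. On it,
\begin{equation}\label{eq:rates}
e^{-0.3\eta}|\psi|\le|\psi^+|\le e^{-0.15\eta}|\psi|,\qquad0<|\phi^+|\le e^{-1.7\eta}|\phi| .
\end{equation}

\medskip\noindent\emph{Step 3: the iterates reach $\mathcal O$.}
First consider the deterministic iteration with $G_\infty$ in place of $\bar G$. It converges to $B^*$ by \eqref{eq:contract}. The matrix $B_\perp^{*\top}B^0$ is invertible by hypothesis, and \eqref{eq:pop} preserves this. Hence $\psi$ and $\phi$ never vanish.

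In this iteration $\bar Kb_1=-0.2(I-BB^\top)\psi$ and $\bar Kb_2=-1.8(I-BB^\top)\phi$. For small $\delta$ this gives
\[
\psi^+=(1-0.2\eta)\psi+O(\delta|\psi|),\qquad\phi^+=(1-1.8\eta)\phi+O(\delta|\phi|).
\]
So $|\phi|/|\psi|\to0$, and the iteration lies in $\mathcal O$ at some time $t_0$ that does not depend on $m$.

By Lemma~\ref{lem:round} with $\xi=m^{-1/3}$, and by continuity of the deterministic map, the actual iterate at time $t_0$ converges in probability to the deterministic one. Thus \eqref{eq:rates} applies from $t_0$ to $\tau$. With constants that depend on $B^0$ and $\eta$,
\begin{equation}\label{eq:attau}
\delta_{\tau-1},\delta_\tau\le C'e^{-0.15\eta\tau},\qquad|\psi_\tau|^2/|\phi_\tau|\ge c'e^{1.1\eta\tau}.
\end{equation}
This proves the bound on $\dist(B^\tau,B^*)$.

\medskip\noindent\emph{Step 4: no accidental cancellation.}
The variables $x_2^2,x_3^2,x_2x_3$ have a nonsingular covariance matrix, and $S-H_{VV}$ is of order $1/m$ in probability. So $\sqrt m(S-I)$ has a nondegenerate Gaussian limit. By compactness,
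\begin{equation}\label{eq:anti}
\sup_{|v|=|v'|=1,\ s\in\R}\Prob\big(|v^\top Sv'-s|\le1/m\big)\to0 .
\end{equation}
The same holds for a minority batch conditioned to be blind, for which $S$ concentrates at $\frac32I$.

The time $\tau$ depends only on the minority's data. Condition on these data, on $B^{\tau-1}$, and on all majority batches of round $\tau-1$ but one. Let $v\in V$ be a unit vector orthogonal to $(I-\eta A_1)\psi_{\tau-1}$. Applying \eqref{eq:anti} to the remaining batch shows that, with probability $1-o(1)$,
\[
|v^\top(I-\eta A_2)\phi_{\tau-1}|\ge2\eta|\phi_{\tau-1}|/(Nm).
\]
The relative errors in \eqref{eq:rec} are $O(\delta_{\tau-1})=o(\eta/(Nm))$, because $\tau\ge m^2$ and $\log N\le m$.

Next apply \eqref{eq:anti} to the blind minority batch of round $\tau$, whose samples are independent of $B^\tau$. Writing $S$ for its matrix, we conclude that with probability $1-o(1)$,
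\begin{equation}\label{eq:angles}
|\sin\angle(\psi_\tau,\phi_\tau)|\ge\eta/(Nm),\qquad|\phi_\tau^\top S\psi_\tau|\ge|\phi_\tau||\psi_\tau|/m .
\end{equation}

\medskip\noindent\emph{Step 5: the collapse.}
We drop the subscript $\tau$. The blind minority client has $\phi^\top g=0$ by \eqref{eq:normal}. Then \eqref{eq:g} and \eqref{eq:angles} give
\[
|u|\ge|\beta|\ge c|\psi|/(m|\phi|).
\]
Since $z_V=-(1+\alpha)\psi-\beta\phi$, we also have $|g|\ge c_0|z_V|\ge c\eta|\psi|/(Nm)$. The other clients contribute $O(1)$ to $\bar K$. By \eqref{eq:attau},
\[
\|\eta\bar K\|\ge\frac{c\,\eta^2}{N^2m^2}\,\frac{|\psi|^2}{|\phi|}-C\ge e^{\eta\tau}.
\]

This norm is attained at a unit vector $b\in\spn(B^\tau)$, and $\bar Kb\perp\spn(B^\tau)$. The new plane contains $b'=b+\eta\bar Kb$, and
\[
|B^{*\top}b'|/|b'|\le e^{-\eta\tau}+\dist(B^\tau,B^*)\le e^{-\eta\tau/10}.
\]
Hence $\dist(B^{\tau+1},B^*)\ge1-e^{-\eta\tau/10}$. \qed

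\subsection{Proof of Theorem~\ref{thm:trap}}

Here $o(1)$ refers to $m\to\infty$, uniformly in all other parameters.

\medskip\noindent\emph{The instance.} First let $d=2$. Put
\[
\varepsilon=\sqrt{3p/50},\qquad\rho=\varepsilon^7,\qquad a^2=\frac3{1+9\varepsilon^2},\qquad\theta=\frac{(1,-2\varepsilon)}{\sqrt{1+4\varepsilon^2}} .
\]
Every client has the regression vector $\theta$. Up to a uniformly random sign, the feature vector is
\[
\begin{array}{c|cccc}
\text{type}&1&2&3&4\\\hline
x&a(1,\varepsilon\zeta)&a(\rho\zeta,1)&(1,-1)&(\frac12,\frac12)\\
\text{probability}&\pi_1&\pi_2&\varepsilon\pi_3&\varepsilon\pi_4
\end{array}
\]
where $\zeta$ is uniform on $\{1,3\}$. With the remaining probability, $x=0$. The signs do not affect \eqref{eq:client}, so we ignore them in computations.

We choose the $\pi_j$ to solve the linear equations
\[
\E x_1^2=\E x_2^2=1,\qquad\varepsilon^{-1}\E x_1x_2=\varepsilon^{-1}\E y^2x_1x_2=0 .
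\]
Up to $O(\varepsilon)$ in the coefficients, this is the nonsingular system
\[
3\pi_1=3\pi_2=1,\qquad6\pi_1-\pi_3+\pi_4/4=0,\qquad18\pi_1-\pi_3+\pi_4/16=0 .
\]
So $\pi=(\frac13,\frac13,\frac{22}3,\frac{64}3)+O(\varepsilon)$, which defines a distribution. It satisfies Assumption~\ref{a1} by Lemma~\ref{lem:laws}.

For $d>2$, append $d-2$ independent uniform signs to $x$ and as many zeros to $\theta$. This preserves Assumption~\ref{a1}. In every dimension,
\begin{equation}\label{eq:EZ}
\E Z=\operatorname{diag}(3+o(1),\,o(1),\,1,\dots,1).
\end{equation}
Its top eigenvector $e_1$ is within distance $2\varepsilon$ of $\theta$.

Define $\hat w$ and $G(b)$ by \eqref{eq:client} for any nonzero vector $b$. Below, $G_1$ and $G_2$ denote coordinates of $G$. By homogeneity, a round maps the line through $b$ to the line through $b+\eta|b|^2\bar G(b)$. For $d=2$ we always have $|G|\le3|\hat w|\le3|y|/|Xb|$, with the convention $0/0=0$.

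\begin{lemma}\label{lem:throw}
Let $d=2$ and $b=e_1$. Then $G_1=0$ and $\E G_2\ge\varepsilon^{-3}$. Moreover $\bar G_2\ge\varepsilon^{-3}$, except with probability $e^{-cNp}$.
\end{lemma}

\begin{proof}
We have $G_1=0$ because $G\perp b$. A batch that contains a sample of type 1, 3 or 4 has $|Xb|\ge1/2$, so $|G|\le C\sqrt m$.

The remaining batches have probability $(2/3+O(\varepsilon))^m=(1+o(1))p$. Suppose such a batch has $j\ge1$ samples of type 2, and let bars denote averages over them. Then
\[
\hat w=\theta_1+\frac{\theta_2\overline\zeta}{\rho\,\overline{\zeta^2}},\qquad G_2=\hat w\,\theta_2\,\frac{a^2j}m\Big(1-\overline\zeta^{\,2}\big/\overline{\zeta^2}\Big).
\]
Since $\overline\zeta/\overline{\zeta^2}\ge1/3$, we have $\hat w\theta_2\ge\varepsilon^2/\rho$, and so $G_2\ge0$. (If $j=0$ then $G=0$.)

Conditionally on such a batch, $j/m\to1/2$, $\overline\zeta\to2$ and $\overline{\zeta^2}\to5$ in probability. Hence each client has $G_2\ge\varepsilon^2/(4\rho)$ with probability $(1+o(1))p$. By Chernoff's inequality at least $Np/2$ clients do, except with probability $e^{-cNp}$. Both claims follow from $p\varepsilon^2/(8\rho)-C\sqrt m\ge\varepsilon^{-3}$.
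\end{proof}

\begin{lemma}\label{lem:hold}
Let $d=2$ and $b=(\varepsilon s,1)$ with $|s|\le1/2$. Put $D(s)=(s+2)^2+1$ and
\[
h(s)=s-2+\frac{25(s+2)}{D(s)^2},\qquad\ell(s)=\frac{50(s+2)^2}{3D(s)^2}.
\]
Then $|y|/|Xb|\le C/\varepsilon$ for every batch, and
\[
\E G_1=\varepsilon\big(h(s)+o(1)\big),\qquad\E\hat w^2=\ell(s)+o(1),\qquad\E\frac{|y|^2}{m|Xb|^2}=o(1).
\]
\end{lemma}

\begin{proof}
Call a batch \emph{ordinary} if it contains a sample of type 2, 3 or 4. Such a batch has $|Xb|\ge1/3$, and so $|y|/|Xb|\le C\sqrt m$. On it,
\[
G_1=(b^\top H\theta)\,J,\qquad J=\frac{e_1^\top H(\theta-\hat wb)}{b^\top Hb}.
\]
Set $J=0$ on the other batches. Then $|J|\le Cm$, and $J=1+o(1)$ whenever $\|H-I\|\le m^{-1/3}$. By Hoeffding's inequality, the conditional mean of $J$ given any one sample is $1+o(1)$.

Inspection of the four types shows that $\E|(b^\top x)(\theta^\top x)|=O(\varepsilon)$. Expanding $b^\top H\theta$ as an average over the samples therefore gives
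\[
\E[G_1;\text{ordinary}]=b^\top\theta+o(\varepsilon)=\varepsilon(s-2+o(1)).
\]
Also $\E[\hat w^2;\text{ordinary}]\le Cm^{3/2}\E|b^\top H\theta|=o(1)$. On ordinary batches the ratio $|y|^2/(m|Xb|^2)$ is bounded, and it is $O(1/m)$ when $\|H-I\|\le m^{-1/3}$. So these batches contribute $o(1)$ to its mean.

The other batches have probability $(1+o(1))p=(\frac{50}3+o(1))\varepsilon^2$. Suppose such a batch has $j\ge1$ samples of type 1, and put $\nu=s+\zeta\ge1/2$. Each of these samples has $b^\top x=a\varepsilon\nu$ and $y=a(1+O(\varepsilon^2))$. Hence $|y|/|Xb|\le C/\varepsilon$, and
\[
\hat w=\frac1\varepsilon\Big(\frac{\overline\nu}{\overline{\nu^2}}+o(1)\Big),\qquad G_1=\hat w\,\frac{a^2j}m\Big(1-\frac{\overline\nu^{\,2}}{\overline{\nu^2}}+o(1)\Big).
\]
Conditionally on such a batch, $j/m\to1/2$, $\overline\nu\to s+2$ and $\overline{\nu^2}\to D(s)$ in probability. By bounded convergence, these batches contribute $\varepsilon(25(s+2)/D(s)^2+o(1))$, $\ell(s)+o(1)$ and $O(1/m)$ to the three means.
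\end{proof}

We have $h(0)=0$, $h'(0)=-6/5$ and $\ell(0)=8/3$. Fix $s_0\in(0,1/2]$ such that $h'\in[-2,-1]$ and $\ell\in[2.6,2.8]$ on $[-s_0,s_0]$.

\medskip\noindent\emph{Proof of (a).}
By Lemma~\ref{lem:throw} and $\eta\ge\varepsilon$, the first round sends $e_1$ to the line through $(\varepsilon s,1)$ with $0<s\le\varepsilon$.

Now suppose that $|s|\le s_0$ at the start of a round. By Lemma~\ref{lem:hold}, $|G_1|\le C/\varepsilon$ and $\E G_1^2\le C$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|\bar G_1-\E G_1|\le\varepsilon s_0/2,
\end{equation}
except with probability $2e^{-cNp}$. Orthogonality gives $\bar G_2=-\varepsilon s\bar G_1=O(\varepsilon^2)$. The next line therefore has parameter $s^+=s+\eta(\bar G_1/\varepsilon+o(1))$, and
\begin{equation}\label{eq:stay}
|s^+|\le|s+\eta h(s)|+\eta s_0\le(1-\eta)|s|+\eta s_0\le s_0 .
\end{equation}
On all these lines the cosine with $\theta$ is at most $3\varepsilon\le\sqrt p$ in absolute value. A union bound over the rounds proves \eqref{eq:trap}.

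\medskip\noindent\emph{Proof of (b).}
Put $L=(2^md)^{10}$ and suppose that $N\ge L^{40}$. Consider the regions
\[
\mathcal R_0=\{b:|b-e_1|\le L^{-3}\},\qquad\mathcal R_1=\{(\varepsilon s,1,v):|s|\le s_0,\ v\in\R^{d-2},\ |v|\le L^{-3}\}.
\]
If $y=0$ then $G=0$. Otherwise the batch contains a sample of one of the four types, and $|Xb|\ge\rho$ on both regions. We can write
\[
G(b)=\frac1{2m}X^\top\nabla F(Xb),\qquad F(u)=\frac{(u^\top y)^2}{|u|^2}.
\]
For $j\le3$, the $j$-th derivative of $F$ has norm at most $C|y|^2/|u|^j$. So $G$ and its first two derivatives are bounded on both regions by $C(md)^{3/2}\rho^{-3}\le L$.

By Hoeffding's inequality, $|\bar G(b)-\E G(b)|\le L^{-8}$ at any fixed $b$ in these regions, except with probability $e^{-\sqrt N}$. The same bound holds for $\|Z-\E Z\|$.

By \eqref{eq:EZ}, the start is $\pm e_1+O(L^{-8})$. At $e_1$ the appended coordinates of $G$ have mean zero. By Lemma~\ref{lem:throw}, the next iterate is proportional to $e_1+\eta\gamma e_2+O(L^{-7})$ for some $\gamma\ge\varepsilon^{-3}$. After rescaling, it lies in $\mathcal R_1$.

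It remains to show that a round preserves $\mathcal R_1$. Replacing $v$ by $0$ changes $G$ by at most $L^{-2}=o(\varepsilon)$, so \eqref{eq:stay} still holds.

To control $v$, let $\Gamma$ be the appended columns of $X$, and write $Xb=u+\Gamma v$. The matrix $\Gamma$ is independent of $(u,y)$. Direct differentiation gives
\[
\operatorname{tr}\nabla^2F(u)=2|y|^2/|u|^2-2m\,(u^\top y)^2/|u|^4 .
\]
By Taylor's formula and Lemma~\ref{lem:hold}, the appended coordinates of $\E G$ equal
\[
\frac1{2m}\E[\operatorname{tr}\nabla^2F(u)]\,v+O(L|v|^2)=-(\ell(s)+o(1))\,v+O(L^{-5}).
\]
Since $\eta\le1/4$ and $\bar G_2=O(\varepsilon^2)$, it follows that $|v^+|\le(1-2\eta)|v|+O(\eta L^{-5})\le L^{-3}$. A union bound over the initialization and the $T$ rounds proves \eqref{eq:trap}. \qed

\begin{remark}
The experiments in \cite{CHMS} reuse one batch per client. With reuse and $r=1$, the failure in (a) is permanent. Indeed, the bound $|y|/|Xb|\le C/\varepsilon$ makes $s\mapsto G_1/\varepsilon$ Lipschitz with constant $C/p$. Apply \eqref{eq:bern} on a grid of $O(1/p)$ values of $s$. Then \eqref{eq:stay} holds for all $|s|\le s_0$ simultaneously, and \eqref{eq:trap} holds with $T=\infty$, except with probability $Cp^{-1}e^{-cNp}$.
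\end{remark}

\subsection{Proof Challenges}

\emph{(i) Dependence between the head and the batch.} FedRep computes $\hat w_i$ and $G_i$ from the same samples, so one cannot condition on the head and treat the batch as fresh. Lemma~\ref{lem:round} collects all dependence on the head in $R_i$ and bounds that term by a product of norms. It asks accurate concentration of only most clients. Of every client it asks only $\sigma_{\min}(X_iB)\ge1$ and a crude norm bound, which is what yields the exact constant.

\emph{(ii) Making rare batches matter.} Batches of probability $p$ have a large effect only when the iterate is very close to one of their singularities. In Theorem~\ref{thm:crash}, the two unequal convergence rates bring almost every trajectory that close. In Theorem~\ref{thm:trap}, the trap lies within $O(\sqrt p)$ of the direction orthogonal to the truth. There the usual drift has order $\sqrt p$, so a fraction $p$ of the clients, each with a gradient of order $1/\sqrt p$, can balance it.

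\end{document}
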